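# Sharp last-iterate rates for Nash equilibrium seeking in diagonally dominant games over time-varying digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convergence rate of a consensus-based projected-gradient algorithm for Nash equilibrium (NE) seeking under partial-decision information. The game is smooth, has an equilibrium, and is block-diagonally dominant, possibly with equality. Nguyen, Bianchi, Dörfler, Nguyen and Nedić proved that the algorithm converges on a fixed digraph with network-independent step-sizes, and left open its rate and the case of time-varying networks. We answer both questions for row-stochastic weights that are uniformly jointly strongly connected. The rate is decided by the *critical classes*, the closed and strongly connected groups of agents for which dominance holds with equality. Without critical classes, convergence is geometric. With them, the worst-case residual of the last iterate has exact order $1/k$ if each class contains an agent with a scalar action, and exact order $1/\sqrt k$ otherwise. This holds on every such network. The constants depend on the network parameters, the algorithm parameters and the dominance coefficients, but not on the dimensions of the actions. We also enlarge the local step-size range and show that the new bound cannot be raised in general.

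## I. Introduction

In many networked decision problems, selfish agents must reach a NE without observing the actions of all their competitors. In this partial-decision information scenario, each agent estimates the joint action and exchanges its estimate with neighbors. Row-stochastic weights are the natural choice on directed networks, because each receiver can select its own.

Most rate guarantees assume a strongly monotone pseudo-gradient. Linear convergence is then known for time-varying doubly stochastic weights [2], for fixed row-stochastic weights [3] and, under a further coupling condition, for time-varying row-stochastic weights [4]. The admissible step-sizes depend on the network.

Nguyen, Bianchi, Dörfler, Nguyen and Nedić [1] replaced monotonicity by block-diagonal dominance. They proved convergence on every fixed strongly connected digraph with self-loops, for step-sizes $\alpha_i<1/\ell_{ii}$, where $\ell_{ii}$ is the smoothness constant of agent $i$. Their proof writes the algorithm as the Krasnoselskii–Mann (KM) iteration of one nonexpansive operator. They name the rate and time-varying networks as open questions.

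Several related results are available. Maximum-norm contractions converge geometrically under bounded asynchrony [5], and [7] gives rates for asynchronous gradient play under strict dominance with full information. Convergence without a rate is known for certain partially asynchronous nonexpansive iterations [6], and for $p$-norm paracontractions over time-varying digraphs [8]. On a fixed graph, the fixed-point residual of the operator in [1] is $O(1/\sqrt k)$ by the general KM bound [9]–[11]. That bound compares the outputs of the same operator at different times, so it does not apply when the graph changes.

**Contributions.** We keep the algorithm and the class of games of [1]. We allow any uniformly jointly strongly connected sequence of row-stochastic matrices, with or without self-loops.

- We prove convergence with a last-iterate residual $O(1/\sqrt k)$. The bound improves to $O(1/k)$ if each critical class contains one agent with a scalar action, whatever the other dimensions are (Theorem 1).
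- Any polynomial residual bound for averaged full-information play, valid on a ball around a NE that contains the initial estimates, transfers to the distributed algorithm (Theorem 2).
- When critical classes exist, the bounds have the exact worst-case order in $k$ on every admissible network (Theorem 3).
- These results hold for $\alpha_i\le2/(\mu_i+\ell_{ii})$, where $\mu_i$ is the strong convexity modulus. Any larger common step-size can cause divergence (Proposition 1).

The geometric case of Theorem 1 follows the standard reasoning of [5] and is included to complete the classification. Bounding distances between iterates by a pair of random walks is an idea of [9]–[11]. Our main step is to build an intrinsic clock for the time-varying network, in which the gap between two such walks is a martingale. The clock is analogous to harmonic coordinates for random walks in inhomogeneous media. A gap between dimensions one and two, with rotations as the worst case, is known for the centralized proximal-point method [12].

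**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{proj}$ for the Euclidean projection, $\mathbf 1$ for the all-ones vector, and $t^+=\max\{t,0\}$. For a block vector $x=(x_j)_j$ and an index set $\mathcal A$, let $|x|_{\mathcal A}=\max_{j\in\mathcal A}\|x_j\|$, with $|x|_\varnothing=0$. The subscript $\mathcal A$ is omitted when it contains all agents. We write $\mathbb E[X;\mathcal E]$ for the expectation of $X$ restricted to the event $\mathcal E$.

We use the following standard fact.

**Lemma 1** (see [15]). *If $f$ is $\mu$-strongly convex with $\ell$-Lipschitz gradient and $0<\alpha\le2/(\mu+\ell)$, then $\mathrm{Id}-\alpha\nabla f$ is $(1-\alpha\mu)$-Lipschitz.*

## II. Problem Formulation

### A. The Game

Each agent $i\in\mathcal I=\{1,\dots,N\}$ chooses $x_i\in\Omega_i\subseteq\mathbb R^{n_i}$ to minimize a cost $J_i(x_i,x_{-i})$. A NE is a feasible profile at which no agent can lower its cost unilaterally. Let $F_i=\nabla_{x_i}J_i$.

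**Blanket Assumption 1** (Convexity). Each $\Omega_i$ is nonempty, closed and convex. Each $J_i(\cdot,x_{-i})$ is convex and differentiable. A NE exists.

**Blanket Assumption 2** (Lipschitz continuity). For all $i,j\in\mathcal I$, the map $F_i$ is $\ell_{ij}$-Lipschitz in $x_j$, on the whole space.

For step-sizes $\alpha_i>0$, the equilibria are the fixed points of $T=(T_i)_{i\in\mathcal I}$, where
$$T_i(x)=\operatorname{proj}_{\Omega_i}\big(x_i-\alpha_iF_i(x)\big).$$

### B. The Communication

At time $k$, agent $v$ gives weight $w^k_{vu}$ to the message of agent $u$.

**Blanket Assumption 3** (Communication). Each $W^k=[w^k_{vu}]$ is row-stochastic. There are $\eta\in(0,1/N]$ and an integer $B\ge1$ such that, for every $k$, the digraph with edges
$$\{(u,v): w^t_{vu}\ge\eta\text{ for some }k\le t<k+B\}$$
is strongly connected.

Every fixed network considered in [1] satisfies this assumption.

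### C. Partial-Decision Information Notations

Agent $v$ stores $\mathbf x_v=(\mathbf x_{v,j})_{j\in\mathcal I}$, where $\mathbf x_{v,j}$ estimates the action of agent $j$ and $\mathbf x_{v,v}=x_v$. The action profile at time $k$ is $x^k$. For a profile $\bar x$, define
$$e^k_{\mathcal A}(\bar x)=\max_{v\in\mathcal I}|\mathbf x^k_v-\bar x|_{\mathcal A},\qquad R_{\mathcal A}(\bar x)=|T(\bar x)-\bar x|_{\mathcal A}.$$
We measure progress by the *residual*
$$r^k_{\mathcal A}=\max\{R_{\mathcal A}(x^k),\ e^k_{\mathcal A}(x^k)\}.$$
Thus $r^k=0$ exactly when $x^k$ is a NE and all estimates are correct.

### D. Dominance and Critical Classes

**Assumption 1** (Block-diagonal dominance [1]). Each $J_i(\cdot,x_{-i})$ is $\mu_i$-strongly convex, where $\mu_i>0$ and $\mu_i\ge\sum_{j\ne i}\ell_{ij}$.

**Definition 1.** A nonempty set $\mathcal S\subseteq\mathcal I$ is a *critical class* if $\mu_i=\sum_{j\in\mathcal S\setminus\{i\}}\ell_{ij}$ for all $i\in\mathcal S$, and the digraph $\{(i,j)\in\mathcal S^2:\ell_{ij}>0\}$ is strongly connected. We denote the union of the critical classes by $\mathcal K$.

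**Remark 1.** The weighted condition $\mu_i\omega_i\ge\sum_{j\ne i}\ell_{ij}\omega_j$, with $\omega_i>0$, reduces to Assumption 1. It suffices to use the variables $x_i/\omega_i$ and the costs $J_i/\omega_i^2$. This changes neither the algorithm below nor $\mu_i$ and $\ell_{ii}$.

## III. Distributed Nash Equilibrium Seeking

We analyze the method of [1], run with time-varying weights.

> **Algorithm 1.** Fix $\gamma\in(0,1)$ and arbitrary initial estimates. For $k=0,1,\dots$, each agent $i$ computes
> $$\hat{\mathbf x}^k_i=\textstyle\sum_u w^k_{iu}\mathbf x^k_u,\qquad z_i^k=T_i(\hat{\mathbf x}_i^k),$$
> $$x_i^{k+1}=\gamma x_i^k+(1-\gamma)z_i^k,\qquad \mathbf x^{k+1}_{i,j}=\gamma\mathbf x^k_{i,j}+(1-\gamma)\hat{\mathbf x}^k_{i,j}\quad(j\ne i).$$

The step-sizes obey the local rule
$$0<\alpha_i\le\frac{2}{\mu_i+\ell_{ii}}.\tag{1}$$
Since $\mu_i\le\ell_{ii}$, this range contains that of [1]. Define $P=[p_{ij}]$ by $p_{ii}=1-\alpha_i\mu_i$ and $p_{ij}=\alpha_i\ell_{ij}$ for $j\ne i$.

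Throughout, $C,c>0$ and $\lambda\in(0,1)$ denote constants that depend only on $N,\eta,B,\gamma$ and $P$. They may change from line to line.

**Theorem 1** (Convergence and rates). *Let Blanket Assumptions 1–3, Assumption 1 and (1) hold. Then all the estimates $\mathbf x_v^k$ of Algorithm 1 converge to a common NE. Let $x^*$ be any NE and $D=e^0(x^*)$. For all $k\ge0$:*

1. *If there is no critical class, then $r^k\le2e^k(x^*)\le CD\lambda^k$.*
2. *If every critical class contains an agent with $n_i=1$, then $r^k\le CD/(k+1)$. Along each run, $r^k=o(1/k)$.*
3. *In all cases, $r^k\le CD/\sqrt{k+1}$. Along each run, $r^k=o(1/\sqrt k)$.*

Part 2 rests on a comparison with the full-information iteration
$$\xi^{m+1}=\tfrac12\big(\xi^m+T(\xi^m)\big).\tag{2}$$

**Theorem 2** (Transfer of rates). *In the setting of Theorem 1, let $\beta>0$ and $H\ge0$. Suppose that $R_{\mathcal K}(\xi^m)\le H(m+1)^{-\beta}$ for all $m$ whenever $|\xi^0-x^*|\le D$. Then*
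$$r^k\le C_\beta(H+D)(k+1)^{-\beta}\quad\text{for all }k\ge 0,$$
*where $C_\beta$ depends only on $\beta,N,\eta,B,\gamma$ and $P$.*

*Proof of Theorems 1 and 2.* Lemma 1 and nonexpansiveness of the projections give
$$\|T_i(x)-T_i(y)\|\le\textstyle\sum_jp_{ij}\|x_j-y_j\|.\tag{3}$$
The matrix $P$ is nonnegative, with row sums at most one. The critical classes are exactly the sets $\mathcal S$ on which the principal submatrix $P_{\mathcal S}$ is irreducible and row-stochastic. In particular, for $i\in\mathcal S$ the map $T_i$ depends only on the blocks in $\mathcal S$.

Let $\mathcal A$ be $\mathcal I$ or a critical class. By (3), for every $\bar x$,
$$|z^k-\bar x|_{\mathcal A}\le e^k_{\mathcal A}(\bar x)+R_{\mathcal A}(\bar x),\qquad e^{k+1}_{\mathcal A}(\bar x)\le e^k_{\mathcal A}(\bar x)+R_{\mathcal A}(\bar x).\tag{4}$$
Hence $e^k(x^*)$ is nonincreasing, and $r^k\le2e^k(x^*)\le2D$.

We trace each estimate backward in time by a random walk. Set $W^t=\mathbf 1\mathbf 1^\top/N$ for $t<0$, so that Blanket Assumption 3 holds on $\mathbb Z$. The state of the walk is a pair $(v,j)$, with *holder* $v$ and *label* $j$. From time $t+1$ to time $t$, the walk moves as follows.

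- With probability $\gamma$, it waits at $(v,j)$.
- If $v\ne j$, it moves to $(u,j)$ with probability $(1-\gamma)w^t_{vu}$.
- If $v=j$, it *ticks at $t$* with probability $1-\gamma$. It then moves to $(u,l)$ with conditional probability $w^t_{ju}p_{jl}$, and is killed with the remaining probability.

Start the walk at $(v,j)$ at time $k\ge0$, and let $\tau<k$ be the time of its first tick. Induction on $k$ gives
$$\mathbf x^k_{v,j}=\mathbb E Z,\qquad Z=\begin{cases}z_j^\tau,&\tau\ge0,\\ \mathbf x^0_{u,j},&\tau<0,\end{cases}\tag{5}$$
where $u$ is the holder at time $0$.

**Lemma 2** (The walk). *Let $L=(N-1)B+1$ and $\kappa=(1-\gamma)^N\eta^{N-1}$.*

*(a) From any state at time $t$, the first tick $\tau$ satisfies $\mathbb P(\tau=t-m)\ge\kappa\gamma^m$ for all $m\ge L$. Moreover, $\mathbb E(t-\tau)^2\le C$.*

*(b) If two walks have labels in the same critical class at time $t$, their laws at time $t-m$ are within $C\lambda^m$ in total variation.*

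*(c) After $m$ steps, a walk is alive with a label outside $\mathcal K$ with probability at most $C\lambda^m$.*

*Proof.* (a) Let $j$ be the label. Consider the holders that can be reached by waiting and by moves of weight at least $\eta$, with at most one move per block of $B$ steps. By Blanket Assumption 3, this set grows in each block until it contains $j$. So the walk can reach holder $j$ within $L-1$ steps using at most $N-1$ moves, then wait, and tick at $t-m$. This path has probability at least $\kappa\gamma^m$. The Markov property gives $\mathbb P(t-\tau>mL)\le(1-\kappa\gamma^L)^m$, and the moment bound follows.

(b) Fix $j_0$ in the class. The label can reach $j_0$ in at most $N-1$ ticks, and by (a) each tick takes exactly $L$ steps with probability at least $\kappa\gamma^L$. The holder can then move to $j_0$ and wait. So, from any state, the walk is at $(j_0,j_0)$ after $NL$ steps with probability at least $c$. Total variation therefore contracts by the factor $1-c$ every $NL$ steps.

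(c) From every label outside $\mathcal K$, a path of positive entries of $P$ leads to $\mathcal K$ or to a row with sum less than one. Otherwise the reachable labels would contain a further critical class. So within $NL$ steps the walk is killed or its label enters $\mathcal K$ with probability at least $c$. A label never leaves $\mathcal K$. ∎

In Lemmas 3–6 we fix a critical class $\mathcal S$ and an agent $j_0\in\mathcal S$. Suppose the walk ticks at time $t$ with label $i\in\mathcal S$. Its next label $\iota$ equals $j$ with probability $p_{ij}$. Let $K^t_{ij}$ be the law of its next tick $\tau$, given $\iota=j$.

**Lemma 3** (The clock). *There are functions $\phi_i:\mathbb Z\to\mathbb R$, $i\in\mathcal S$, with $\phi_{j_0}(0)=0$, and constants $c_1,C_1>0$, such that*
$$\mathbb E\,\phi_\iota(\tau)=\phi_i(t)-1,\tag{6}$$
$$c_1(t-s)-C_1\le\phi_i(t)-\phi_j(s)\le t-s+C_1\qquad(t\ge s,\ \ i,j\in\mathcal S).\tag{7}$$

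*Proof.* Consider a walk that begins with a tick at $t$ with label $i$, and let $q_{i,t}(h)$ be the probability that it ticks at $h$. Thus $q_{i,t}(t)=1$, and $q_{i,t}(h)=0$ for $h>t$. By Lemma 2(b),
$$|q_{i,t}(h)-q_{j,s}(h)|\le C\lambda^{s-h}\qquad(h\le s\le t).$$
So the series
$$\phi_i(t)=\sum_{h\in\mathbb Z}\big(q_{i,t}(h)-q_{j_0,0}(h)\big)$$
converges, and the absolute values of its terms sum to at most $|t|+C$. Summing the identity $q_{i,t}(h)=1_{\{h=t\}}+\mathbb E\,q_{\iota,\tau}(h)$, after subtracting $q_{j_0,0}(h)$ from both sides, gives (6).

For $t\ge s$, the difference $\phi_i(t)-\phi_j(s)$ is within $C$ of $\sum_{s<h\le t}q_{i,t}(h)$. Each term is at most one. For $h\le t-L$ it is at least $\kappa\gamma^L$, by Lemma 2(a) applied at time $h+L$. This proves (7). ∎

Next we run two walks with the same labels. Define a Markov chain $(\iota_n,\tau_n,\sigma_n)$ as follows. From $(i,t,s)$, draw the next label $j$ with probability $p_{ij}$. Then draw the two next times independently from $K^t_{ij}$ and $K^s_{ij}$. Let $\nu$ be the first $n$ with $\tau_n=\sigma_n$ or $\min\{\tau_n,\sigma_n\}<0$.

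**Lemma 4** (Coalescence). *If the chain starts at $(i,t,s)$ with $t>s\ge0$, then*
$$\mathbb E|\tau_\nu-\sigma_\nu|\le C(t-s),\qquad \mathbb P\big(\min\{\tau_\nu,\sigma_\nu\}<0\big)\le\frac{C(t-s)}{\sqrt{t+1}}.$$

*Proof.* Both times decrease strictly, so $\nu\le s+1$. By (6), $M_n=\phi_{\iota_n}(\tau_n)-\phi_{\iota_n}(\sigma_n)$ is a martingale. For a constant $A\ge1$ to be chosen, put
$$\rho_n=|M_n|+A\,1_{\{\tau_n\ne\sigma_n\}}.$$
By (7), $c|\tau_n-\sigma_n|\le\rho_n\le C|\tau_n-\sigma_n|$. We prove two one-step estimates. By symmetry, they hold from every state with distinct times.

*Step 1: $\mathbb E\rho_1\le\rho_0$.* Choose an integer $G\ge C_1/c_1$. Let $h=\min\{t,s+G\}$ and $\mathcal E=\{\tau_1<h\}$. Outside $\mathcal E$ we have $\tau_1\ge s+G>\sigma_1+G$, so $M_1\ge0$ by (7).

On $\mathcal E$, the first walk reaches time $h$ before its next tick. Condition on its state at that time. Lemma 2(a) bounds the conditional means of $h-\tau_1$ and $s-\sigma_1$. It also shows that $\tau_1=\sigma_1=s-L$ with conditional probability at least $\kappa^2\gamma^{2L+G}$. Since
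$$|M_1|\le(h-\tau_1)+G+(s-\sigma_1)+C_1,$$
we obtain $\mathbb E[|M_1|;\mathcal E]\le C\,\mathbb P(\mathcal E)\le C\,\mathbb P(\tau_1=\sigma_1)$. Therefore
$$\mathbb E|M_1|\le\mathbb EM_1+2\,\mathbb E[|M_1|;\mathcal E]\le|M_0|+A\,\mathbb P(\tau_1=\sigma_1)$$
for $A$ large enough. This is the claim. Optional stopping gives $\mathbb E\rho_\nu\le\rho_0$, which proves the first bound of the lemma.

*Step 2: $\mathbb P(\rho_1\ge\rho_0+1)\ge c$.* Choose an integer $G'\ge L$ with $c_1G'\ge L+4C_1+1$. The event $\{\tau_1=t-L,\ \sigma_1=s-G'\}$ has probability at least $c$. On it, $\tau_1\ne\sigma_1$, and (7) gives $M_1-M_0\ge c_1G'-L-2C_1$. Also $|M_0|\le M_0+2C_1$ by (7). Hence $\rho_1\ge\rho_0+1$.

*Step 3: the tail of $\nu$.* We use a variant of a standard supermartingale estimate [13, Ch. 17]. Let $0<\theta\le1$. The function $e^{-y}-1+y$ is nonnegative, and it is at least $\theta^2/3$ for $y\ge\theta$. Steps 1 and 2 thus give
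$$\mathbb E\,e^{-\theta\rho_1}\ge(1+c\theta^2)e^{-\theta\rho_0}.$$
Summing this estimate up to time $\nu$ yields
$$c\theta^2\sum_{n\ge0}\mathbb E[e^{-\theta\rho_n};\nu>n]\le1-e^{-\theta\rho_0}\le\theta\rho_0.$$
Now $1\le e^{-\theta\rho_n}+\theta\rho_n$ and $\mathbb E[\rho_n;\nu>n]\le\rho_0$. So, for $m\ge1$,
$$m\,\mathbb P(\nu\ge m)\le\sum_{n<m}\mathbb P(\nu>n)\le\frac{\rho_0}{c\theta}+m\theta\rho_0.$$
The choice $\theta=m^{-1/2}$ gives $\mathbb P(\nu\ge m)\le C(t-s)/\sqrt m$.

*Step 4: reaching time zero.* By Lemma 2(a), the decrements of $\tau_n$ and $\sigma_n$ have conditional mean at most a constant $C_2$, and bounded conditional variance. The second bound of the lemma is trivial if $s+1<2C_2$ or $s+1<(t+1)/2$, because $(t-s)/\sqrt{t+1}\ge c$ in both cases.

Otherwise take $m=\lfloor(s+1)/(2C_2)\rfloor$. Chebyshev's inequality, applied to the sums of the conditionally centered decrements, gives $\mathbb P(\min\{\tau_m,\sigma_m\}<0)\le C/(s+1)$. If $\min\{\tau_\nu,\sigma_\nu\}<0$, then this event occurs or $\nu\ge m$. Step 3 completes the proof. ∎

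**Lemma 5** (Last-iterate bound). *For every profile $\bar x$ and every $k\ge0$,*
$$r^k_{\mathcal S}\le3e^k_{\mathcal S}(z^k)\le C\Big(R_{\mathcal S}(\bar x)+\frac{e^0_{\mathcal S}(\bar x)}{\sqrt{k+1}}\Big).\tag{8}$$

*Proof.* Write $\bar R=R_{\mathcal S}(\bar x)$ and $\bar e=e^0_{\mathcal S}(\bar x)$. For $j\in\mathcal S$, define
$$d_j(t,s)=\begin{cases}\|z_j^t-z_j^s\|,&t,s\ge0,\\ 2\bar e+\bar R\,|t-s|,&\text{otherwise.}\end{cases}$$
By (4), $\|z^t_j-\bar x_j\|\le\bar e+(t+1)\bar R$. So $d_j(t,s)$ bounds the distance between any two values that (5) attaches to the tick times $t$ and $s$.

By (5), $\hat{\mathbf x}^t_{i,j}$ is the mean of the value attached to a tick with law $K^t_{ij}$. Hence (3) and Jensen's inequality give, for $t,s\ge0$,
$$d_i(t,s)\le\sum_jp_{ij}\|\hat{\mathbf x}^t_{i,j}-\hat{\mathbf x}^s_{i,j}\|\le\mathbb E\,d_{\iota_1}(\tau_1,\sigma_1).\tag{9}$$
Iterate (9) up to time $\nu$. At that time $d$ vanishes, unless one of the two times is negative. Lemma 4 gives
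$$d_i(k,s)\le C(k-s)\big(\bar R+\bar e/\sqrt{k+1}\big)\qquad(0\le s<k).$$
The same bound holds for $s<0$, by the definition of $d_i$. By (5), $\|\mathbf x^k_{v,j}-z_j^k\|\le\mathbb E\,d_j(k,\tau)$, and $\mathbb E(k-\tau)\le C$. This proves the second inequality in (8).

For the first, put $b=e^k_{\mathcal S}(z^k)$. Then $e^k_{\mathcal S}(x^k)\le2b$, and for $j\in\mathcal S$,
$$\|T_j(x^k)-x_j^k\|\le\|T_j(x^k)-T_j(\hat{\mathbf x}^k_j)\|+\|z^k_j-x_j^k\|\le3b.\qquad∎$$

The next estimate is in the spirit of the square-root bounds for discretized nonlinear semigroups [14].

**Lemma 6** (Shadowing). *Run (2) from $\xi^0=x^0$. For each $k\ge0$ there is $m\ge0$ with $m+1\ge c(k+1)$ and*
$$e^k_{\mathcal S}(\xi^m)\le C\,r^0_{\mathcal S}\sqrt{k+1}.$$

*Proof.* Put $\varepsilon=r^0_{\mathcal S}$, $\zeta^s=T(\xi^s)$ and $\delta^s=\zeta^s-\xi^s$. From (2),
$$\delta^{s+1}=\tfrac12\delta^s+(\zeta^{s+1}-\zeta^s).\tag{10}$$
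By (3), $|\delta^s|_{\mathcal S}$ is nonincreasing. Hence $|\delta^s|_{\mathcal S}\le\varepsilon$ and $|\zeta^s-x^0|_{\mathcal S}\le(s+1)\varepsilon$. By (4), $|z^t-x^0|_{\mathcal S}\le(t+2)\varepsilon$.

Iteration (2) has a representation like (5). Namely, $\xi^s=\mathbb E\,\zeta^\sigma$, where $\mathbb P(\sigma=s-l)=2^{-l}$ for $l\ge1$, and $\zeta^\sigma$ is read as $x^0$ when $\sigma<0$. Use this law for the second time in the chain $(\iota_n,\tau_n,\sigma_n)$. Define
$$\tilde d_j(t,s)=\begin{cases}\|z_j^t-\zeta_j^s\|,&t,s\ge0,\\ \varepsilon(3+t^++s^+),&\text{otherwise.}\end{cases}$$
As in (9), $\tilde d_i(t,s)\le\mathbb E\,\tilde d_{\iota_1}(\tau_1,\sigma_1)$ for $t,s\ge0$.

Take $m=\lceil2\phi_{j_0}(k)\rceil^+$. By (7), $m+1\ge c(k+1)$, and $|\phi_i(k)-m/2|\le C$ for all $i\in\mathcal S$. Start the chain at $(i,k,m)$, and let $\nu'\le k+1$ be the first step at which one of the two times is negative.

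The decrements of $\sigma_n$ have mean two. So $M_n=\phi_{\iota_n}(\tau_n)-\sigma_n/2$ is a martingale. Its increments have bounded second moments by (7) and Lemma 2(a), and therefore $\mathbb EM_{\nu'}^2\le C(k+1)$.

If $\tau_{\nu'}<0$, then (7) gives $\sigma_{\nu'}/2\le C_1+|M_{\nu'}|$. If $\sigma_{\nu'}<0\le\tau_{\nu'}$, it gives $c_1\tau_{\nu'}\le C_1+|M_{\nu'}|$. Consequently
$$\|z_i^k-\zeta_i^m\|\le C\varepsilon\,(1+\mathbb E|M_{\nu'}|)\le C\varepsilon\sqrt{k+1}.$$
Finally, $|\zeta^m-\xi^m|_{\mathcal S}\le\varepsilon$, and $e^k_{\mathcal S}(z^k)\le C\varepsilon$ by (8) with $\bar x=x^0$. ∎

**Lemma 7** (Noncritical agents). *For all $k\ge0$,*
$$r^k\le CD\lambda^k+C\sum_{t=0}^k\lambda^{k-t}r^t_{\mathcal K}.\tag{11}$$
*If $\mathcal K=\varnothing$, then $e^k(x^*)\le CD\lambda^k$.*

*Proof.* Let $\mathcal U=\mathcal I\setminus\mathcal K$, and let $\bar x$ satisfy $T_j(\bar x)=\bar x_j$ for all $j\in\mathcal U$. By (3), for $j\in\mathcal U$ the error $\|\mathbf x^{t+1}_{v,j}-\bar x_j\|$ is at most the expected error at time $t$ after one step of the walk, with value zero on killing. Iterate until the label enters $\mathcal K$ or time $0$ is reached. Lemma 2(c) gives
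$$e^k_{\mathcal U}(\bar x)\le C\lambda^ke^0_{\mathcal U}(\bar x)+C\sum_{t=0}^{k-1}\lambda^{k-t}e^t_{\mathcal K}(\bar x).\tag{12}$$
For $\mathcal K=\varnothing$, the choice $\bar x=x^*$ proves both claims.

Otherwise fix $k$ and set $\bar x_j=x_j^k$ for $j\in\mathcal K$. With these blocks frozen, $(T_j)_{j\in\mathcal U}$ maps the ball $|x-x^*|_{\mathcal U}\le D$ into itself. Brouwer's theorem provides the remaining blocks of $\bar x$, and $e^0(\bar x)\le2D$.

For $j\in\mathcal K$ we have $\|x_j^{s+1}-x_j^s\|\le\|z_j^s-x_j^s\|\le2r^s_{\mathcal K}$. Hence $e^t_{\mathcal K}(\bar x)\le3\sum_{s=t}^kr^s_{\mathcal K}$ for $t\le k$. Insert this in (12) and exchange the sums. Then (11) follows, since $r^k_{\mathcal U}\le2e^k(\bar x)$. ∎

**Lemma 8** (One scalar agent). *Let the critical class $\mathcal S$ contain an agent with $n_i=1$. If $|\xi^0-x^*|\le D$, then $R_{\mathcal S}(\xi^m)\le CD/(m+1)$.*

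*Proof.* Call the scalar agent $1$. Let $\pi>0$ be the stationary distribution of $P_{\mathcal S}$, and let $Q=(I+P_{\mathcal S})/2$. Choose $m_0$ such that $Q^m\ge\frac34\mathbf 1\pi^\top$ entrywise for all $m\ge m_0$.

Let $\delta^m=T(\xi^m)-\xi^m$, $a^m=(\|\delta_j^m\|)_{j\in\mathcal S}$ and $V_m=\pi^\top a^m$. By (3) and (10), the vector $b^m=Qa^m-a^{m+1}$ is nonnegative, and $\pi^\top b^m=V_m-V_{m+1}$. Also $|\xi^m-x^*|\le D$, so $V_m\le2D$.

Suppose that $s\le s'$ and $V_{s'}\ge(1-\pi_1/4)V_s>0$. For $b\ge0$ we have $\pi_1[Q^lb]_1\le\pi^\top b$. Unrolling the recursion for $a^m$ therefore gives
$$a_1^m\ge\tfrac34V_s-(V_s-V_m)/\pi_1\ge\tfrac12V_s\qquad(s+m_0\le m\le s').$$

Assume that $\delta_1^m$ and $\delta_1^{m+1}$ have opposite signs, with both indices in this range. Then (10) gives
$$a_1^{m+1}+\tfrac12a_1^m=|T_1(\xi^{m+1})-T_1(\xi^m)|\le\tfrac12[P_{\mathcal S}a^m]_1.$$
So $b_1^m\ge a_1^m\ge V_s/2$, and $V$ drops by at least $\pi_1V_s/2$. This contradicts the choice of $s'$.

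Hence $\xi_1^m$ moves in one direction throughout the range, by at least $V_s/4$ per step. It stays in an interval of length $2D$, so
$$s'-s+1\le m_0+1+8D/V_s\le CD/V_s.$$

Now fix $m$ with $V_m>0$. Split $\{0,\dots,m\}$ greedily into maximal intervals $[s,s']$ of the above kind. Their initial values $V_s$ decrease geometrically and are all at least $V_m$. Summing their lengths gives $m+1\le CD/V_m$. Finally, $R_{\mathcal S}(\xi^m)\le V_m/\min_j\pi_j$. ∎

We can now conclude. The assumptions are invariant under time shifts, so Lemmas 5 and 6 apply from any starting time with the same constants. Since $k+1\le(t+1)(k-t+1)$, inequality (11) turns a polynomial bound on $r^t_{\mathcal K}$ into a bound of the same order on $r^k$. It therefore suffices to treat one critical class $\mathcal S$ at a time.

*Theorem 2.* Let $0<\vartheta\le1/4$ and $k\ge1/\vartheta$. Put $k_0=\lfloor k/2\rfloor$ and $h=\lfloor\vartheta k\rfloor$. Apply Lemma 6 over $h$ steps from time $k_0$, noting that $|x^{k_0}-x^*|\le D$. It gives a profile $\bar x=\xi^m$ with
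$$R_{\mathcal S}(\bar x)\le H(c\vartheta k)^{-\beta},\qquad e^{k_0+h}_{\mathcal S}(\bar x)\le C\,r^{k_0}_{\mathcal S}\sqrt{\vartheta k}.$$
At least $k/4$ steps remain after time $k_0+h$. So Lemma 5 yields
$$r^k_{\mathcal S}\le CH(c\vartheta k)^{-\beta}+C\sqrt\vartheta\,r^{k_0}_{\mathcal S},$$
with $C$ and $c$ independent of $\vartheta$.

Choose $\vartheta$ so that $2^\beta C\sqrt\vartheta\le1/2$. Then $g_k=(k+1)^\beta r^k_{\mathcal S}$ satisfies $g_k\le C_\beta H+\frac12g_{\lfloor k/2\rfloor}$ for $k\ge1/\vartheta$. For smaller $k$ we have $g_k\le C_\beta D$. Induction gives $g_k\le2C_\beta(H+D)$, as required.

*Theorem 1.* Part 1 is contained in Lemma 7. The bound in part 2 follows from Lemma 8 and Theorem 2 with $\beta=1$. The bound in part 3 follows from (8) with $\bar x=x^*$.

In particular, $r^k\to0$. The run is bounded, so it has a cluster point, and at this point all estimates equal one NE $x^\infty$. Since $e^k(x^\infty)$ is nonincreasing, the whole run converges to it. Applying the bounds from time $\lfloor k/2\rfloor$, with $D=e^{\lfloor k/2\rfloor}(x^\infty)\to0$, gives the little-$o$ statements. ∎

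**Remark 2.** The map $T_i(\cdot,x_{-i})$ is a contraction with factor $1-\alpha_i\mu_i$, and its fixed point is the best response to $x_{-i}$. So each action $x_i^k$ is within $r^k/(\alpha_i\mu_i)$ of the best response to the true actions of the other agents.

**Remark 3.** Apply (8) from time $s$ with $\bar x=x^s$. This gives $r^k_{\mathcal S}\le Cr^s_{\mathcal S}$ for all $k\ge s$. Thus switching the network can amplify the residual of a critical class by at most a fixed factor, over any horizon.

## IV. Worst-Case Examples

We first show that the two sublinear rates are exact. As usual in worst-case analysis, the game may depend on the horizon.

**Theorem 3** (Lower bounds). *Fix dimensions $n_i$ and constants $\ell_{ij}\ge0$, $0<\mu_i\le\ell_{ii}$ with $\mu_i\ge\sum_{j\ne i}\ell_{ij}$, and suppose they have a critical class $\mathcal S$. Fix $\gamma\in(0,1)$, step-sizes satisfying (1), and any network satisfying Blanket Assumption 3.*

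*For every $k$, there are a quadratic game satisfying Blanket Assumptions 1–2 and Assumption 1 with these constants, a NE $x^*$, and an initial condition with $D=1$, such that*
$$R(x^k)\ge\frac1{k+1}.$$
*If $n_i\ge2$ for all $i\in\mathcal S$, they can instead be chosen so that*
$$R(x^k)\ge\frac{c}{\sqrt{k+1}}.$$

*Proof.* Agents outside $\mathcal S$ are unconstrained and have cost $\frac{\mu_i}2\|x_i\|^2$. Coordinates not mentioned below start at zero and remain there. Let $\pi$ be the stationary distribution of $P_{\mathcal S}$.

*A slow drift.* Let $y_i$ be the first coordinate of $x_i$, and let $\varepsilon=1/(k+1)$. For $i\in\mathcal S$, take $\Omega_i=\{x_i:y_i\le1\}$ and
$$J_i=\frac{\mu_i}2\|x_i\|^2-y_i\Big(\sum_{j\in\mathcal S\setminus\{i\}}\ell_{ij}y_j+\frac{\varepsilon}{\alpha_i}\Big).$$
On the first coordinates, $T(y)=\min\{\mathbf 1,P_{\mathcal S}y+\varepsilon\mathbf 1\}$, so $y=\mathbf 1$ is a NE. Start all estimates at zero. At time $k$ they are at most $k\varepsilon$, so $T(y^k)=P_{\mathcal S}y^k+\varepsilon\mathbf 1$. Hence
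$$R(x^k)\ge\pi^\top\big(T(y^k)-y^k\big)=\varepsilon.$$

*A slow rotation.* Now let $y_i\in\mathbb C$ represent the first two coordinates of $x_i$. For $i\in\mathcal S$ and $0<\theta\le1$, take no constraints and
$$J_i=\frac{\mu_i}2\|x_i\|^2-\operatorname{Re}\Big(\overline{y_i}\,e^{\mathrm i\theta}\sum_{j\in\mathcal S\setminus\{i\}}\ell_{ij}y_j\Big).$$
Then $T(y)=P_{\mathcal S}y+(e^{\mathrm i\theta}-1)P_0y$, where $P_0$ is the off-diagonal part of $P_{\mathcal S}$. The origin is a NE. Start all estimates of each $y_i$ at $1$.

By induction, the estimate of $y_j$ held by $v$ at time $k$ equals $\mathbb E\,e^{\mathrm i\theta X}$. Here $X$ counts the label changes of the walk from $(v,j)$ between times $k$ and $0$. It is a sum of $k$ indicators whose covariances decay geometrically, by Lemma 2(b). Thus $\operatorname{Var}X\le Ck$, and
$$1\ge|y_j^k|\ge\mathbb E\cos\big(\theta(X-\mathbb EX)\big)\ge1-Ck\theta^2.$$
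Take $\theta=c_0/\sqrt{k+1}$, with $c_0$ small enough that $|y_j^k|\ge1/2$.

If $R(x^k)\ge\theta$, we are done. Otherwise $\|(I-P_{\mathcal S})y^k\|_\infty\le2\theta$. The kernel of $I-P_{\mathcal S}$ is spanned by $\mathbf 1$, so $|y_i^k-y_j^k|\le C\theta$ for all $i,j\in\mathcal S$. Therefore
$$R(x^k)\ge\big|\pi^\top(T(y^k)-y^k)\big|=|e^{\mathrm i\theta}-1|\,|\pi^\top P_0y^k|\ge\frac\theta2\Big(\frac12-C\theta\Big)\pi^\top P_0\mathbf 1.$$
Since $\pi^\top P_0\mathbf 1=\sum_i\pi_i\alpha_i\mu_i>0$, the right side is at least $c\theta$ for $c_0$ small. ∎

The step-size rule is also sharp, already on the fixed networks of [1].

**Proposition 1.** *Let $\gamma\in(0,1)$, $0<\mu\le\ell$ and $\alpha>2/(\mu+\ell)$. For some $N$, there are a quadratic game satisfying Blanket Assumptions 1–2 and Assumption 1 with $\mu_i=\mu$ and $\ell_{ii}=\ell$, and a fixed strongly connected network with self-loops, on which Algorithm 1 with $\alpha_i=\alpha$ has an unbounded run.*

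*Proof.* Take unconstrained scalar actions with
$$F_1=\ell x_1+\mu x_2,\qquad F_2=\ell x_2-\mu x_1,\qquad F_i=\ell x_i\quad(i\ge3).$$
Start the estimates of $x_3,\dots,x_N$ at zero, and first use the directed cycle $w_{i,i-1}=1$, with indices modulo $N$. On the first two coordinates, the algorithm reads $\mathbf x_i^{k+1}=\gamma\mathbf x_i^k+(1-\gamma)A_i\mathbf x^k_{i-1}$. Here $A_i=I$ for $i\ge3$, and
$$A_1=\begin{pmatrix}-a&-b\\0&1\end{pmatrix},\qquad A_2=\begin{pmatrix}1&0\\b&-a\end{pmatrix},\qquad a=\alpha\ell-1,\quad b=\alpha\mu.$$

The characteristic polynomial of $A_2A_1$ is $\chi(z)=z^2+(2a+b^2)z+a^2$, and $a+b>1$. If $a>1$, the product of its roots exceeds one. If $a\le1$, then $\chi(-1)=(1-a)^2-b^2<0$. In both cases there is a root $\Lambda$ with $|\Lambda|>1$.

Every $N$-th root of $\Lambda$ is an eigenvalue of the block-cyclic map $(\mathbf x_i)_i\mapsto(A_i\mathbf x_{i-1})_i$. The principal root has real part $1+N^{-1}\ln|\Lambda|+O(N^{-2})$, which exceeds one for large $N$. The iteration matrix then has spectral radius greater than one. By continuity, this persists when $W$ is replaced by $(1-\varepsilon)W+\varepsilon I$ for small $\varepsilon>0$. ∎

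## V. Conclusions and Future Work

For smooth block-diagonally dominant games with an equilibrium, the algorithm of [1] converges with local step-sizes on every uniformly jointly strongly connected row-stochastic network. Its worst-case last-iterate rate is geometric, $\Theta(1/k)$ or $\Theta(1/\sqrt k)$. The critical classes and the dimensions of their actions decide which case occurs, and the network affects only the constants.

The bounds are sharp in $k$ only. We have not optimized the constants, and they depend on $P$. Two questions remain open: whether the constant in the $1/\sqrt k$ bound can be made independent of $P$, and whether the same rates hold for $\gamma=0$ on networks with self-loops.

## References

[1] D. T. A. Nguyen, M. Bianchi, F. Dörfler, D. T. Nguyen, and A. Nedić, "Nash equilibrium seeking over digraphs with row-stochastic matrices and network-independent step-sizes," arXiv:2309.07897, 2023.

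[2] M. Bianchi and S. Grammatico, "Fully distributed Nash equilibrium seeking over time-varying communication networks with linear convergence rate," arXiv:2003.10871, 2020.

[3] M. Bianchi and S. Grammatico, "Nash equilibrium seeking under partial-decision information over directed communication networks," arXiv:2009.04981, 2020.

[4] D. T. A. Nguyen, D. T. Nguyen, and A. Nedić, "Distributed Nash equilibrium seeking over time-varying directed communication networks," arXiv:2201.02323, 2022.

[5] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[6] P. Tseng, D. P. Bertsekas, and J. N. Tsitsiklis, "Partially asynchronous, parallel algorithms for network flow and other problems," *SIAM J. Control Optim.*, vol. 28, no. 3, pp. 678–710, 1990.

[7] Z. Wang, X. Yi, M. M. Zavlanos, and K. H. Johansson, "First- and zeroth-order learning in asynchronous games," arXiv:2508.09111, 2025.

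[8] D. Fullmer and A. S. Morse, "A distributed algorithm for computing a common fixed point of a finite family of paracontractions," arXiv:1703.05233, 2017.

[9] J.-B. Baillon and R. E. Bruck, "The rate of asymptotic regularity is $O(1/\sqrt n)$," in *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*. Dekker, 1996.

[10] R. Cominetti, J. A. Soto, and J. Vaisman, "On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis," *Israel J. Math.*, vol. 199, 2014.

[11] M. Bravo and R. Cominetti, "Sharp convergence rates for averaged nonexpansive maps," *Israel J. Math.*, vol. 227, 2018.

[12] G. Gu and J. Yang, "Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems," *SIAM J. Optim.*, vol. 30, 2020.

[13] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society, 2017.

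[14] Y. Kobayashi, "Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups," *J. Math. Soc. Japan*, vol. 27, 1975.

[15] E. K. Ryu and S. Boyd, "A primer on monotone operator methods," *Appl. Comput. Math.*, vol. 15, 2016.
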